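# The $\ell^{1/2}$ decoder is nearly optimal among stable decoders for Gaussian codes with Gaussian scale-mixture errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chartrand decoded real linear codes by applying reweighted least squares to a smoothed $\ell^p$ objective, $p<1$, and shrinking the smoothing in stages. We analyze this algorithm for $p=1/2$, from its least-squares start. The code is $m\times n$, with $m\ge Cn$ and $n\ge\max(12,\log m)$, and the errors are independent of the code. For subgaussian codes and independent symmetric unimodal errors, the iterates converge to the plaintext with high probability once $Cn^{3/4}m^{1/4}\log^{3/4}(m/n)$ entries are uncorrupted.

Our main result treats each error law separately. Let the code be Gaussian and the errors i.i.d. from any scale mixture of centered Gaussians, with an atom at zero allowed. Then the algorithm matches every decoder whose sensitivity to added Gaussian noise is bounded, even one that knows the law and has unlimited time. The price is a constant factor in accuracy and a factor $O(\log(m/n))$ in length.

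***Index Terms***— Error correction, nonconvex minimization, reweighted least squares, Fisher information, random codes.

## 1. INTRODUCTION

In the error correction problem of Candès and Tao [1], a plaintext $f\in\mathbb R^n$ is to be recovered from $y=Af+e$, where $A$ is a known $m\times n$ matrix. Chartrand [2] replaced their $\ell^1$ decoder with

$$\min_x\|y-Ax\|_p^p,\qquad p<1. \tag{1}$$

His theorem concerns the global minimizer, as do the later thresholds of [3]. His experiments used a local method, the lagged-diffusivity iteration of [4] with a decreasing smoothing parameter. On random errors it clearly outperformed $\ell^1$ decoding. The convergence theorems of [5, 6, 7] for iterations of this kind are global for $p=1$, but those for $p<1$ need a starting point close to the answer.

Recently Compton and Schramm [8], building on [9], gave a different algorithm for random errors. It needs only $n^{3/4}m^{1/4}$ uncorrupted entries, times the fifth power of a logarithm. For standard normal errors they showed that convex losses need order $\sqrt{mn}$, and gave statistical query evidence that their exponent is the computational limit. Their guarantee is a worst case over the sizes of the errors. For adapting to the error law, they give an efficient estimator for symmetric log-concave laws, but only an inefficient one for mixtures.

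In this paper we show that Chartrand's algorithm, with $p=1/2$, adapts to every Gaussian scale mixture without tuning. This class contains the Gaussian, Laplace, Student and symmetric stable laws, and all their mixtures with each other and with zero.

Section 2 proves convergence from the least-squares start, down to an explicit noise floor, for subgaussian codes and independent symmetric unimodal errors. This already sharpens the worst-case bound of [8]. Section 3 treats Gaussian codes and scale mixtures. It shows that the noise floor is, law by law, the best that a noise-stable decoder can achieve, up to constants and one logarithm in $m$. The key is an inequality for Fisher information, Lemma 3.1, which pairs with the exponent $1/2$. That $\ell^p$ regression changes character at this exponent is known in fixed dimension [10].

## 2. ERROR CORRECTION

Let the rows $a_i$ of $A$ be independent, with $\mathbb E a_ia_i^T=I$ and $\mathbb E\exp((a_i\cdot v)^2/\kappa^2)\le2$ for all unit vectors $v$. Constants $c,C,c_1,C_0,\dots$ are positive and depend only on $\kappa$. Norms are Euclidean, and $\langle t\rangle=\sqrt{1+t^2}$.

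The errors $e_i$ are independent of each other and of $A$, and each is symmetric and unimodal. As in [8], we use Khintchine's representation $e_i=\tau_iU_i$, with $U_i$ uniform on $[-1,1]$ and $\tau_i\ge0$ independent of $U_i$. The $\tau_i$ may vanish, may have different laws, and need have no moments.

The **$\ell^{1/2}$ decoder** starts at the least-squares solution $x_{LS}$. Let $\epsilon_0$ be any integer power of 10 that is at least $\|y-Ax_{LS}\|/\sqrt m$, and let $\epsilon_j=10^{-j}\epsilon_0$. Stage $j=0,1,\dots$ consists of any finite number, at least $m/n$, of steps

$$x\leftarrow(A^TWA)^{-1}A^TWy,\qquad W=\operatorname{diag}\big(((y-Ax)_i^2+\epsilon_j^2)^{-3/4}\big). \tag{2}$$

Let $f_j$ be the iterate at the end of stage $j$. This is the algorithm of [2], which takes $\epsilon_0=1$ and writes $\epsilon$ for our $\epsilon^2$.

Put $h(t)=2\langle t\rangle^{1/2}$ and $\psi(t)=h'(t)=t\langle t\rangle^{-3/2}$. In the variable $u=(x-f)/\epsilon$, the objective of a stage with parameter $\epsilon$ is

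$$G_\epsilon(u)=\sum_i\big[h(a_i\cdot u-e_i/\epsilon)-h(e_i/\epsilon)\big].$$

We need two observations about it. The first is the usual descent property. A step sends $u$ to $u^+=u-H^{-1}\nabla G_\epsilon(u)$, where $H=\sum_i\langle a_i\cdot u-e_i/\epsilon\rangle^{-3/2}a_ia_i^T\preceq A^TA$. Since $h(t)$ is concave in $t^2$,

$$G_\epsilon(u+w)\le G_\epsilon(u)+\nabla G_\epsilon(u)\cdot w+\tfrac12w^THw.$$

Consequently

$$G_\epsilon\le G_\epsilon(u)\text{ on the segment }[u,u^+],\qquad G_\epsilon(u^+)\le G_\epsilon(u)-\frac{\|\nabla G_\epsilon(u)\|^2}{2\|A\|^2}. \tag{3}$$

In particular, a step cannot cross a sphere on which $G_\epsilon$ exceeds its current value.

The second observation is that corrupted entries also pull toward $f$ on average. Define

$$S(\epsilon)=\sum_i\mathbb E\langle\tau_i/\epsilon\rangle^{-3/2},\qquad V(\epsilon)=\sum_i\mathbb E\langle e_i/\epsilon\rangle^{-1}.$$

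These are nondecreasing, satisfy $0<S\le V$, and tend to $m$ as $\epsilon\to\infty$. For $\tau>0$,

$$\mathbb E\psi(z-\tau U_i)=\frac{h(z+\tau)-h(z-\tau)}{2\tau}.$$

This is $z$ times the average of $w^{-3/4}$ between $1+(z-\tau)^2$ and $1+(z+\tau)^2$. By convexity, the average is at least the value at the midpoint. It is at most the average from $0$ to the right endpoint. Thus, also for $\tau=0$,

$$\frac{z^2}{(1+\tau^2+z^2)^{3/4}}\le z\,\mathbb E\psi(z-\tau U_i)\le\frac{4z^2}{(1+\tau^2+z^2)^{3/4}}.$$

Let $z=a_i\cdot u$ and $r=\|u\|$. We have $\mathbb Ez^4\le Cr^4$. Jensen's inequality for the probability measure $z^2d\mathbb P/r^2$ therefore bounds the mean of the left side below by $cr^2(1+\tau^2+r^2)^{-3/4}$. Write $\bar G_\epsilon=\mathbb EG_\epsilon$. Summing over $i$, and integrating along rays, gives for some $c_1\le1$

$$\min\{u\cdot\nabla\bar G_\epsilon(u),\ \bar G_\epsilon(u)\}\ge c_1r^2\langle r\rangle^{-3/2}S(\epsilon\langle r\rangle),\qquad \bar G_\epsilon(u)\le2r^2S(\epsilon). \tag{4}$$

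So $S$ measures the pull toward $f$. The fluctuations about it turn out to have size about $\sqrt{nV}$, and the decoder makes progress for as long as the pull is the larger.

**Theorem 2.1.** *There are constants $C_0,C$ such that the following holds under the assumptions above. Let $k\ge n+\log m$ and $m>C_0k$, and put*

$$\epsilon_*=\sup\{\epsilon>0:\ S(\epsilon)^2\le C_0kV(\epsilon)\},\qquad\sup\emptyset=0.$$

*With probability at least $1-e^{-k}$, for every $j\ge0$,*

$$\|f_j-f\|\le\max\{\epsilon_j,\ C\epsilon_*\}.$$

Each stage gains one decimal digit until the floor is reached. Continuing past the floor does no harm, so the decoder need not know $\epsilon_*$.

**Corollary 2.2.** *In the setting of Theorem 2.1, let $L=\log(em/k)$ and $s\ge Ck^{3/4}m^{1/4}L^{3/4}$. Each of the following holds with probability at least $1-e^{-k}$.*

*(a) If $\sum_i\mathbb P(e_i=0)\ge s$, then $\|f_j-f\|\le10^{-j}\epsilon_0$ for all $j$.*

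*(b) If $s$ of the errors have variance at most $\sigma^2$, then for all $j$,*
$$\|f_j-f\|\le\max\{\epsilon_j,\ C\sigma\sqrt{kL}\,(m/s^4)^{1/6}\}.$$

Theorem 1.5 of [8] has the same powers of $n$, $m$ and $s$. Both its condition and its error bound carry the factor $\log^5(mnB/\delta)$, where $B$ is a known bound on $\|f\|$ and $\delta$ is the failure probability. Here, for $n\ge\log m$ and $k=2n$, the factors are of order $\log^{3/4}(m/n)$ and $\log^{1/2}(m/n)$. In particular, the corollary applies to codes of constant rate.

The proof uses a standard chaining bound.

**Lemma 2.3.** *Let $T\subset\mathbb R^{2n}$ have diameter at most 4. Let $X_i(w)$ be a function of $(a_i,e_i)$, continuous in $w\in T$, and let $\theta_i\in[0,1]$ be a function of $e_i$. Suppose that each of*

$$|X_i(w)|,\qquad |X_i(w)-X_i(w')|/\|w-w'\|^{1/4}$$

*is at most $\sqrt{\theta_i}\,Y$, where $Y$ depends only on $a_i,w,w'$ and $\mathbb Ee^{Y/B}\le2$. Then for $t\ge n$, with probability at least $1-e^{-t}$,*

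$$\sup_{w\in T}\Big|\sum_i\big(X_i(w)-\mathbb EX_i(w)\big)\Big|\le CB\Big(\sqrt{t\textstyle\sum_i\mathbb E\theta_i}+t\Big).$$

*Proof.* For integers $q\ge2$ we have $\mathbb E(\sqrt{\theta_i}Y)^q\le2\,q!\,B^q\,\mathbb E\theta_i$. Bernstein's inequality [11, Theorem 2.10] gives the bound at one point. It gives the same bound for one increment, multiplied by $\|w-w'\|^{1/4}$.

Take nets of $T$ with mesh $4\cdot2^{-l}$ and at most $e^{Cn(l+1)}$ points, $l\ge0$, the first being a single point. Apply the increment bound to all links between nets $l$ and $l+1$, with $t$ replaced by $C't(l+1)$. For large $C'$ the failure probabilities sum to at most $e^{-t}$. The result follows because $\sum_l(l+1)2^{-l/4}<\infty$. ∎

*Proof of Theorem 2.1.* We will choose a large $\Lambda>10$, then a small $\delta$, then a large $C_0$. Only constants written $C_\Lambda$, and $c_2$ below, depend on $\Lambda$ before it is fixed.

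**The start.** With probability at least $1-e^{-k}/3$,

$$\tfrac m2I\preceq A^TA\preceq2mI,\qquad\|A^Te\|\le C\sqrt k\,\|e\|.$$

The first statement is the singular value bound for independent isotropic subgaussian rows [12, Theorem 5.39]. For the second, condition on the $|e_i|$. The vectors $\operatorname{sign}(e_i)a_i$ are independent, centered and subgaussian, so a $1/2$-net of the sphere suffices.

For large $C_0$, the projection of $e$ onto the range of $A$ then has norm at most $\|e\|/2$. Hence $\epsilon_0\ge\|e\|/(2\sqrt m)$, and

$$\|x_{LS}-f\|\le2\|A^Te\|/m\le\epsilon_0. \tag{5}$$

**The gradient.** We claim that with probability at least $1-e^{-k}/3$, for every integer power $\epsilon$ of 10,

$$\sup_{\|u\|\le\Lambda}\|\nabla G_\epsilon(u)-\nabla\bar G_\epsilon(u)\|\le C_\Lambda\big(\sqrt{kV(\epsilon)}+k\big). \tag{6}$$

We use the elementary inequalities

$$|\psi(t)|\le\langle t\rangle^{-1/2},\qquad|\psi'(t)|\le\langle t\rangle^{-3/2},\qquad\langle z-b\rangle^{-1}\le\sqrt2\,\langle z\rangle\langle b\rangle^{-1}. \tag{7}$$

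With $Z=\langle z\rangle+\langle z'\rangle$, they bound both $|\psi|$ and $|\psi'|$ between $z-b$ and $z'-b$ by $CZ^{1/2}\langle b\rangle^{-1/2}$. As $\min(1,x)\le x^{1/4}$,

$$|\psi(z-b)-\psi(z'-b)|\le CZ^{1/2}\langle b\rangle^{-1/2}|z-z'|^{1/4}.$$

Apply Lemma 2.3 to $X_i=(a_i\cdot v)\psi(a_i\cdot u-e_i/\epsilon)$, with $\|v\|\le1$, $w=(u/\Lambda,v)$ and $\theta_i=\langle e_i/\epsilon\rangle^{-1}$. The factors $Y$ grow at most quadratically in a bounded number of projections of $a_i$, so $B=C_\Lambda$ is admissible. This proves (6) for one $\epsilon$, with failure probability $e^{-6k}$.

To handle all $\epsilon$ at once, let $\chi(x)=\int_0^x\langle t\rangle^{-3/2}dt\le3$. Group the powers of 10 according to the integer part of $m\sum_i\mathbb E\chi(|e_i|/\epsilon)$. There are at most $3m+1$ groups. Fix one, and let $d_i$ be the oscillation of $\chi(|e_i|/\epsilon)$ over it. Monotonicity in $\epsilon$ gives $\sum_i\mathbb Ed_i\le1/m$, and so $\sum_i\mathbb Ed_i^{2/3}\le1$.

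For $\epsilon,\epsilon'$ in the group, (7) gives

$$|\psi(z-e_i/\epsilon)-\psi(z-e_i/\epsilon')|\le\min\{2,\ C\langle z\rangle^{3/2}d_i\}\le C\langle z\rangle d_i^{2/3}.$$

Apply Lemma 2.3 to $|a_i\cdot v|\langle a_i\cdot u\rangle d_i^{2/3}$, with $\theta_i=(d_i/3)^{4/3}$ and $t=6k$. It shows that $\nabla G_\epsilon(u)$ varies by at most $C_\Lambda k$ over the group, uniformly in $\|u\|\le\Lambda$. Its mean varies by at most $C_\Lambda$. Also $V$ varies by at most 1, because $|(\langle x\rangle^{-1})'|\le\chi'(x)$. So one representative of each group suffices, and a union bound proves (6).

If $\epsilon>\epsilon_*$, then $S^2>C_0kV\ge C_0kS$. For large $C_0$, every power of 10 above $\epsilon_*$ therefore satisfies

$$S(\epsilon)>C_0k,\qquad\|\nabla G_\epsilon-\nabla\bar G_\epsilon\|\le\delta S(\epsilon),\qquad|G_\epsilon-\bar G_\epsilon|\le\delta\Lambda S(\epsilon) \tag{8}$$

on the ball $\|u\|\le\Lambda$. We require $\delta\Lambda\le c_1/8$.

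**Stages above the floor.** Let $\epsilon>\epsilon_*$ and $S=S(\epsilon)$. We show that a stage beginning in $\|u\|\le10$ ends in $\|u\|\le1$.

By (4) and (8), the initial value of $G_\epsilon$ is at most $201S$. On $\|u\|=\Lambda$ we have $G_\epsilon\ge(c_1\sqrt\Lambda/2-1)S$, which exceeds $201S$ for large $\Lambda$. By (3), the iterates stay inside this sphere, where $G_\epsilon\ge-S$.

Let $r_0=\sqrt{c_1}/4$. Then $G_\epsilon\le c_1S/4$ on $\|u\|\le r_0$, while $G_\epsilon\ge3c_1S/8$ on $\|u\|=1$. So once an iterate has norm at most $r_0$, the rest of the stage stays in the unit ball.

Let $2c_2$ be the minimum of $c_1r\langle r\rangle^{-3/2}$ on $[r_0,\Lambda]$, and require $\delta\le c_2$. For $r_0\le\|u\|\le\Lambda$, (4) and (8) give $\|\nabla G_\epsilon(u)\|\ge c_2S$. A step from such a point lowers $G_\epsilon$ by at least $c_2^2S^2/(4m)$. There are thus at most $808m/(c_2^2S)$ such steps. For large $C_0$ this is less than $m/n$, which proves the assertion.

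The unit ball of one stage is the ball of radius 10 of the next. By (5) and induction, $\|f_j-f\|\le\epsilon_j$ whenever $\epsilon_j>\epsilon_*$. If $\epsilon_*=0$ we are done.

**Stages below the floor.** Let $\eta$ be the least power of 10 exceeding $\epsilon_*>0$, and let $R=\Lambda\eta$. The first stage with $\epsilon_j\le\epsilon_*$ begins within $\eta$ of $f$. We show that all later iterates remain within $R\le10\Lambda\epsilon_*$ of $f$.

Now use the variable $u=(x-f)/R$, and put $b_i=e_i/R$ and $\lambda_l=10^{-l}/\Lambda$. The objective for the parameter $10^{-l}\eta$ is a positive multiple of

$$\Phi_l(u)=2\sum_i\Big[\big((a_i\cdot u-b_i)^2+\lambda_l^2\big)^{1/4}-\big(b_i^2+\lambda_l^2\big)^{1/4}\Big].$$

Since $\Phi_0(u)=\Lambda^{-1/2}G_\eta(\Lambda u)$, (4) and (8) give

$$\Phi_0\le3\Lambda^{-1/2}S(R)\ \text{ on }\|u\|\le1/\Lambda,\qquad\Phi_0\ge\big(\tfrac{c_1}2-\Lambda^{-1/2}\big)S(R)\ \text{ on }\|u\|=1. \tag{9}$$

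It remains to see that changing the objective cannot carry the iterates over this barrier. We have $\Phi_l-\Phi_{l+1}=\sum_i[D(a_i\cdot u-b_i)-D(b_i)]$, where

$$D(t)=2(t^2+\lambda_l^2)^{1/4}-2(t^2+\lambda_{l+1}^2)^{1/4}.$$

This function is even and decreasing in $|t|$. It satisfies $0\le D(t)\le C\lambda_l^{1/2}\langle t\rangle^{-3/2}$ and $|D(t)-D(t')|\le4|t-t'|^{1/2}$. Taking the geometric mean of these bounds and using (7),

$$|D(z-b)-D(z'-b)|\le C\lambda_l^{1/4}Z^{1/2}\langle b\rangle^{-1/2}|z-z'|^{1/4}.$$

Apply Lemma 2.3 on the unit ball, with $B=C\lambda_l^{1/4}$ and $t=k+l+2$. Since $R>\epsilon_*$, we have $\sqrt{kV(R)}+k\le2S(R)$. So with probability at least $1-e^{-k}/3$, for all $l$, the function $\Phi_l-\Phi_{l+1}$ is within $C(l+1)\lambda_l^{1/4}S(R)$ of its mean on that ball.

For the mean we have

$$\big|\mathbb E[D(z-\tau U_i)-D(\tau U_i)]\big|\le C\lambda_l^{1/2}\langle z\rangle^{3/2}\langle\tau\rangle^{-3/2}.$$

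Indeed, for $\tau\le2|z|$ this follows from $0\le D\le C\lambda_l^{1/2}$. For $\tau>2|z|$, the left side equals $\frac1{2\tau}\big|\int_\tau^{\tau+|z|}D-\int_{\tau-|z|}^\tau D\big|$, which is at most $D(\tau/2)$. Thus $|\mathbb E(\Phi_l-\Phi_{l+1})|\le C\lambda_l^{1/2}S(R)$ on the unit ball, and

$$\Gamma:=\sum_{l\ge0}\sup_{\|u\|\le1}|\Phi_l(u)-\Phi_{l+1}(u)|\le C\Lambda^{-1/4}S(R).$$

Suppose that the polygonal path through the iterates starts at $u_0$, with $\|u_0\|\le1/\Lambda$, and first meets the unit sphere at $w$. Applying (3) in each stage gives $\Phi_0(w)\le\Phi_0(u_0)+2\Gamma$. For large $\Lambda$ this contradicts (9). ∎

*Proof of Corollary 2.2.* If $w\in(0,1]$ is random with mean $\bar w$, and $2/3\le\gamma\le1$, then

$$\mathbb E\,w^\gamma\log(e/w)\le C\bar w^\gamma\log(e/\bar w). \tag{10}$$

To see this, use $\log x\le x^\beta/\beta$ with $1/\beta=3\log(e/\bar w)$, and apply Jensen's inequality to $w^{\gamma-\beta}$.

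With $w=\langle\tau\rangle^{-3/2}$, we have $\mathbb E\langle\tau U_i\rangle^{-1}=\operatorname{arsinh}(\tau)/\tau\le Cw^{2/3}\log(e/w)$. So (10), with $\bar w=S/m$, gives

$$S^2/V\ge cm\bar w^{4/3}/\log(e/\bar w).$$

This exceeds $C_0k$ whenever $S\ge s_0:=C_1k^{3/4}m^{1/4}L^{3/4}$, for a suitable $C_1$.

In case (a), $S(\epsilon)\ge s$ for all $\epsilon$, so $\epsilon_*=0$. This also covers (b) when $\sigma=0$. Otherwise, $s$ of the $\tau_i$ satisfy $\mathbb E\tau_i^2\le3\sigma^2$. Jensen's inequality gives $S(\epsilon)\ge s(\epsilon/2\sigma)^{3/2}$ for $\epsilon\le\sigma$. As $S$ is nondecreasing and we may assume $s\ge2^{3/2}s_0$, we obtain $\epsilon_*\le2\sigma(s_0/s)^{2/3}$. ∎

## 3. OPTIMALITY

From now on the entries of $A$ are independent standard normal, and the $e_i$ are i.i.d. with law $\nu$, independent of $A$. We call $\nu$ a *Gaussian scale mixture* if it is the law of $\zeta g_0$, with $g_0$ standard normal and $\zeta\ge0$ independent of $g_0$.

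Some restriction on competing decoders is necessary. If $n+1$ entries are uncorrupted, exhaustive search finds $f$ by looking for an exact fit. Any further noise removes that fit, and we ask decoders to tolerate such noise.

Let $g$ be an independent standard normal vector. A decoder has *accuracy $\Delta$ and sensitivity $K$* for $\nu$ if, for every $f$ and every $\sigma\ge0$, its output on $(A,\ Af+e+\sigma g)$ is within $\Delta+K\sigma$ of $f$ with probability at least $1/2$. It may depend on $\nu$, and its running time is unrestricted.

Let $\mathcal I(q)=\int q'^2/q$ be the Fisher information of a density $q$, and define

$$J_\nu(\sigma)=\sigma^2\,\mathcal I\big(\nu*N(0,\sigma^2)\big),\qquad\Delta_\nu(\alpha)=\sup\{\sigma>0:\ J_\nu(\sigma)\le\alpha\},$$

again with $\sup\emptyset=0$. The equation $J_\nu(\sigma)=n/m$ is known from the theory of optimal convex losses [13], and corresponding fixed points limit first-order methods [14]. In that work the optimal procedure is designed using $\nu$. The next lemma is what allows one fixed loss to compete.

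**Lemma 3.1.** *Let $t\in(0,1]$ be random, and let $q(x)=\mathbb E\,t\varphi(tx)$, where $\varphi$ is the standard normal density. Then*

$$\mathcal I(q)\le8\,\frac{(\mathbb Et^{3/2})^2}{\mathbb Et}.$$

The two moments on the right correspond to $S$ and, up to a logarithm, to $V$.

*Proof.* Write $\mu=\mathbb Et^{3/2}$ and $v=\mathbb Et$. Let $t_*$ be a median of $t$ under the measure $t\,d\mathbb P/v$. Then $\mu\ge\sqrt{t_*}\,v/2$, so $t_*v\le4\mu^2/v$.

For $|x|\le1/t_*$, the values $t\le t_*$ give $q(x)\ge\varphi(1)v/2$. Minkowski's inequality gives $\|q'\|_2\le\mu\|\varphi'\|_2$, and $\|\varphi'\|_2^2=1/(4\sqrt\pi)$. This range of $x$ therefore contributes at most $1.2\,\mu^2/v$ to $\mathcal I(q)$.

By Cauchy–Schwarz, $q'(x)^2/q(x)\le\mathbb E\,t^3(tx)^2\varphi(tx)$. So the remaining range contributes at most

$$\mathbb E\Big[t^2\int_{|w|>t/t_*}w^2\varphi(w)\,dw\Big]\le t_*v\int|w|^3\varphi(w)\,dw\le6.4\,\mu^2/v.\qquad∎$$

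**Theorem 3.2.** *There is an absolute constant $C$ such that the following hold.*

*(a) Let $\nu$ be any Gaussian scale mixture, $m\ge Cn$ and $n\ge\log m$. For every $\sigma\ge0$, with probability at least $1-e^{-n}$, the $\ell^{1/2}$ decoder applied to $Af+e+\sigma g$ satisfies, for all $j$,*

$$\|f_j-f\|\le\epsilon_j+C\,\Delta_\nu\Big(\frac{Cn}m\log\frac mn\Big)+C\sigma.$$

*(b) Let $\nu$ be any law and $n\ge12$. Every decoder with accuracy $\Delta$ and sensitivity $K$ for $\nu$ satisfies*

$$\Delta\ge\Delta_\nu\Big(\frac n{16(K+1)^2m}\Big).$$

To compare the two parts, suppose that some decoder of sensitivity $K$ achieves accuracy $\Delta$ with length $m'$. Let $m$ be as in (a), with $m/\log(m/n)\ge16C(K+1)^2m'$. Then the $\ell^{1/2}$ decoder achieves accuracy $C\Delta$ and sensitivity $C$ as $j\to\infty$. In particular, if the competitor decodes exactly, so does the $\ell^{1/2}$ decoder.

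*Proof of Theorem 3.2.* For (a), take $k=2n$, and first let $\sigma=0$. Put $t=\langle\zeta/\epsilon\rangle^{-1}$. Then $e_i/\epsilon$ plus an independent standard normal variable has the density $q$ of Lemma 3.1. Hence

$$J_\nu(\epsilon)\le8(\mathbb Et^{3/2})^2/\mathbb Et\le8\,\mathbb Et. \tag{11}$$

In Khintchine's representation, $\mathbb E[\tau_i^2\mid\zeta]=3\zeta^2$. Jensen's inequality thus gives $S(\epsilon)\ge cm\,\mathbb Et^{3/2}$. Integrating separately over $|g_0|\le1$ and $|g_0|>1$ gives $V(\epsilon)\le Cm\,\mathbb E\,t\log(e/t)$. By (10) and (11),

$$\frac{S(\epsilon)^2}{V(\epsilon)}\ge\frac{cm\,(\mathbb Et^{3/2})^2}{\mathbb Et\,\log(e/\mathbb Et)}\ge\frac{c'm\,J_\nu(\epsilon)}{\log(8e/J_\nu(\epsilon))}.$$

For large $C'$, the right side exceeds $C_0k$ whenever $J_\nu(\epsilon)>\alpha:=C'(n/m)\log(m/n)$. So $\epsilon_*\le\Delta_\nu(\alpha)$, and Theorem 2.1 applies.

For $\sigma>0$, the law $\nu'=\nu*N(0,\sigma^2)$ is again a Gaussian scale mixture. For $\epsilon\ge\sigma$ we have $J_{\nu'}(\epsilon)\ge\frac12J_\nu(\sqrt{\epsilon^2+\sigma^2})$. Therefore $\Delta_{\nu'}(\alpha)\le\max\{\sigma,\Delta_\nu(2\alpha)\}$, which proves (a).

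For (b), let $f$ be uniform on the sphere of radius $R$, and let $y=Af+e+\sigma g$ with $\sigma>0$. The pairs $(a_i,y_i)$ are independent given $f$, and $a_i\cdot f\sim N(0,R^2)$. So the mutual information satisfies

$$I(f;A,y)\le m\,I(a_1\cdot f;\,y_1)\le\frac{mR^2}2\,\mathcal I\big(\nu*N(0,\sigma^2)\big)=\frac{mR^2J_\nu(\sigma)}{2\sigma^2}. \tag{12}$$

The second inequality comes from de Bruijn's identity [15]: entropy grows with added Gaussian variance at half the Fisher information, and the latter is nonincreasing. This argument applies to compactly supported $\nu$. The general case follows by conditioning on $|e_1|\le M$ and letting $M\to\infty$. Mutual information is weakly lower semicontinuous, and the Fisher informations converge by dominated convergence.

Suppose $J_\nu(\sigma)\le n/(16(K+1)^2m)$, and take $R=2(K+1)\sigma$. Then (12) is at most $n/8$. We use the standard bound

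$$\mathbb E\exp(v\cdot f/R)\le\exp\big(\|v\|^2/(2n)\big). \tag{13}$$

If $\|x-f\|\le R/2$, the angle between $x$ and $f$ is at most $\pi/6$. For fixed $x$, this has probability at most $e^{-3n/8}$ by (13). Fano's inequality now shows that any decoder is within $R/2$ of $f$ with probability at most

$$\frac{n/8+\log2}{3n/8}<\frac12.$$

Hence $\Delta+K\sigma>R/2$, that is, $\Delta>\sigma$. Taking the supremum over such $\sigma$ proves (b). ∎

Two examples show how much the threshold depends on the law. In both, $n\ge\max(12,\log m)$, and each entry is uncorrupted with probability $s/m\in(0,1)$.

First let the other errors be standard normal, as in [2]. Choose $\sigma$ with $\langle1/\sigma\rangle^{-1}=(s/m)^{2/3}$. Then $\mathbb Et^{3/2}\le2s/m$ and $\mathbb Et\ge(s/m)^{2/3}$, so (11) gives $J_\nu(\sigma)\le32(s/m)^{4/3}$. Exact decoding with sensitivity $K$ therefore requires $s\ge c_Kn^{3/4}m^{1/4}$. Corollary 2.2(a) meets this up to the factor $\log^{3/4}(m/n)$.

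Next let the other errors have scales with $\mathbb P(\zeta\le x)=x^\beta$ on $[0,1]$, where $0<\beta<1$. On those entries, both $\mathbb Et^{3/2}$ and $\mathbb E\,t\log(e/t)$ have order $\min(1,\epsilon)^\beta$. Thus $V\le C_\beta S$, and $S^2/V\ge s/C_\beta$. By Theorem 2.1, the same decoder converges to $f$ with only $s\ge C_\beta'n$. This is within a constant of the number of unknowns, and far below the worst-case bound of [8] when $m\gg n$. The success of $\ell^1$ decoding depends only on the signs of the errors, so it needs order $\sqrt{mn}$ in both examples.

The function $J_\nu$ also obstructs low-degree polynomials, a common model of efficient algorithms. Excluding such polynomials through their insensitivity to noise is an idea from [16]. We need one extra assumption: the output must stay bounded when noise is added, although it need not stay accurate.

**Proposition 3.3.** *Let $\nu$ be any law, $D\ge1$ and $\sigma>0$, and suppose that $J_\nu(\sigma)\le n/(256K^2D^2m)$. Let $f$ be uniform on the sphere of radius $R=2D\sigma$, and let $y=Af+e$. Let $\hat x(A,y)$ be a polynomial of degree at most $D$ in $A$, with coefficients that are arbitrary measurable functions of $y$. Put $A_\lambda=\lambda A+\sqrt{1-\lambda^2}A'$, with $A'$ an independent copy of $A$. If $\mathbb E\|\hat x(A_\lambda,y)\|^2\le K^2R^2$ for all $\lambda\in[0,1]$, then*

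$$\mathbb E\|\hat x(A,y)-f\|^2\ge R^2/2.$$

*Proof.* Let $Q(\lambda)=\mathbb E[\hat x(A_\lambda,y)\cdot f]/R^2$. Averaging over $A'$ multiplies the degree $d$ Hermite component of $\hat x(\cdot,y)$ by $\lambda^d$. So $Q$ is a polynomial of degree at most $D$.

We can write $y=A_\lambda(\lambda f)+e+\sqrt{1-\lambda^2}\,Rg$, with $g$ standard normal and independent of $(A_\lambda,f,e)$. For $\lambda\le1-1/(4D^2)$, the last term has variance at least $\sigma^2$ in each entry. Then (12) gives $I(f;A_\lambda,y)\le2D^2mJ_\nu(\sigma)$. By (13) and the Donsker–Varadhan inequality,

$$\mathbb E\big\|\mathbb E[f/R\mid A_\lambda,y]\big\|^2\le\frac2n\,I(f;A_\lambda,y)\le\frac1{64K^2}.$$

Cauchy–Schwarz gives $|Q(\lambda)|\le1/8$ for these $\lambda$. Markov's polynomial inequality states that $\max|Q'|\le2D^2\max|Q|$ on $[0,1]$. Hence $\max|Q|\le\frac18+\frac12\max|Q|$, and $Q(1)\le1/4$. Finally, $\mathbb E\|\hat x-f\|^2\ge R^2(1-2Q(1))$. ∎

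## 4. CONCLUSIONS

For Gaussian codes and every Gaussian scale mixture of errors, one fixed nonconvex iteration comes within constants, and a logarithmic factor in length, of the best noise-stable decoder.

The analysis has limits. Its constants are not explicit, so it does not predict the curves in [2] at $m/n=2$ and $4$. It says nothing about errors chosen with knowledge of $A$, or about other exponents $p$. Proposition 3.3 concerns a restricted class of polynomials, and is not a hardness theorem for all efficient decoders.
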